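# The Regret Region of Online Distributionally Robust Linear Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $d$-rectangular robust linear Markov game, playing a joint action need not reveal its robust value, and existing online guarantees rest on coverage assumptions. We drop these assumptions and determine which vectors of individual regrets can be achieved. For every family of features, every profile of uncertainty levels, and each of Nash, correlated and coarse correlated equilibrium, we characterize this region up to polynomial factors. These factors involve neither the number of states nor the number of joint actions.

Three consequences follow, where $K$ is the number of episodes. First, robustness imposes a cost on other players: keeping a non-robust player at regret $\sqrt K$ can force regret $K^{3/4}$ on a robust one. Second, Nash equilibria are statistically harder than correlated ones: with $m$ robust players and one myopic player held to constant regret, the optimal exponents can be $(m+1)/(m+2)$ and $2/3$, respectively. Third, for a team with a common linear reward and anchored features, the minimax regret is $\tilde\Theta(\sqrt K)$ if the members share one uncertainty level and $\tilde\Theta(K^{2/3})$ otherwise.

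## 1 Introduction

Distributionally robust Markov games model agents who train in one environment and are deployed in another. Each player chooses an uncertainty level and evaluates a policy under the worst transition kernel within that distance of the training kernel. Zheng and Lin (2025) initiated the online study of these games with linear function approximation.

**Robust values are not observed.** The robust backup is a nonlinear function of each factor of the kernel, while the data come from mixtures of factors. Zheng and Lin bound the regret by a sum of coordinatewise bonuses, show that this sum can be linear in $K$, and add assumptions under which every policy explores. This leaves open what can be learned without such assumptions.

**Exploration is paid for by individual players.** When equilibrium play is uninformative, somebody has to leave the equilibrium. The players who can produce the information need not be those who need it, and several may have to act at once. The outcome is described by a vector of regrets, which leads to the question:

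> *Without any coverage assumption, which vectors of individual regrets can be achieved in an online robust linear Markov game?*

**Main contributions.**

- We introduce the *residual bonus*, a function of the features and of the players' regret budgets. A budget vector is achievable, up to polynomial factors, exactly when every robust player's budget covers $K$ times the residual bonus and every non-myopic player's budget covers $\sqrt K$ (Theorem 5.1).
- The upper bound comes from value iteration with an information-directed choice among approximate equilibria. The lower bound uses convex duality to construct rewards under which no learner can explore better. Both hold for every family of features.
- For finite families we compute all achievable exponents (Corollary 5.2), and they separate Nash from correlated equilibria. We also show that disagreement about the uncertainty level alone changes the minimax rate of a team (Theorem 5.3).

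## 2 Related work

### 2.1 Robust online linear MDPs

Liu and Xu (2024) and Liu, Wang and Xu (2024) obtain $\sqrt K$ regret in $d$-rectangular MDPs when every policy covers the feature space. Lu et al. (2024) identify support shift as an obstacle to online robust learning and remove it by a vanishing minimal value assumption. We use the usual fail-state form of that assumption. The obstacle studied here persists under it.

### 2.2 Robust Markov games

The closest work is Zheng and Lin (2025), whose estimator and bonus we keep. Ghosh, Atia and Wang (2026) treat general function classes through a decoupling coefficient, which they bound in the linear case under feature coverage. Zhou and Wei (2026) study zero-sum games, also under coverage. Gai and Shi (2026) use a generative model or an online adversarial environment. To our knowledge, no earlier work characterizes learnability from nominal data without coverage, or the trade-offs between players.

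### 2.3 Online Markov games and partial monitoring

Without robustness, a centralized learner gives all players $\sqrt K$ regret simultaneously, even for Nash equilibria (Liu et al. 2021; Cisneros-Velarde and Koyejo 2023). The rates $\sqrt K$, $K^{2/3}$ and $K$ are familiar from single-agent partial monitoring (Bartók et al. 2014; Kirschner, Lattimore and Krause 2020). Foster et al. (2023) relate equilibrium learning to partial monitoring, for the sum of the gaps of a final policy. Information as a public good is a classical theme (Bolton and Harris 1999), and Mansour et al. (2016) study incentive-compatible exploration in Bayesian games.

**Notation.** We write $\mathcal P(X)$ for the distributions on $X$, $\delta_x$ for a point mass, $e_l$ for a coordinate vector, and $u_+$ for the coordinatewise positive part. Also $\|v\|_M^2=v^\top Mv$, and $\mathrm{TV}$ is total variation distance. The letter $C$ denotes absolute constants, and $\tilde\Theta$ hides logarithms.

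## 3 Preliminaries

### 3.1 $d$-Rectangular robust linear Markov game

There are $n$ players with finite action sets $\mathcal A_j$. Let $\mathcal A=\prod_j\mathcal A_j$ and $A=\max_j|\mathcal A_j|$. A *table* is a map $\Phi:\mathcal A\to\mathcal P([d])$, listing the features available at one state. Let $\mathcal F$ be any nonempty set of tables, finite or infinite.

**Definition 3.1 (The class $\mathcal G(\mathcal F)$).** A game has horizon $H\ge2$ and a countable state space with a fail state $s_f$, where $\phi(s_f,\cdot)=0$. Every other state $s$ carries a table $\Phi_s\in\mathcal F$ and a possibly empty set $J_s$ of players who may exit. Each $j\in J_s$ chooses a bit $z_j$ together with her action, and
$$\phi(s,(\mathbf b,\mathbf z))=\Phi_s(\mathbf b)\prod_{j\in J_s}z_j .$$
At step $h$ the next state is $s_f$ if $\phi=0$. Otherwise it is drawn from $\sum_l\phi_l\,\mu_{h,l}$. The probability measures $\mu_{h,l}$ are unknown. The features and the rewards $r_{j,h}\in[0,1]$ are known, and rewards vanish at $s_f$.

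The fail-state model of Zheng and Lin is the case of linear rewards and no exits.

### 3.2 Robust values and regret

**Robust value function and Bellman equation.** Player $j$ has an uncertainty level $\sigma_j\in[0,1]$. Her robust value satisfies $V^\pi_{j,H+1}=0$ and $V^\pi_{j,h}(s)=\mathbb E_{\mathbf a\sim\pi_h(s)}[\mathbb T_{j,h}V^\pi_{j,h+1}(s,\mathbf a)]$, where
$$\mathbb T_{j,h}V=r_{j,h}+\sum_l\phi_l\inf_{\mathrm{TV}(\mu,\mu_{h,l})\le\sigma_j}\mathbb E_\mu V .$$
If $0\le V\le H$ and $V(s_f)=0$, the worst case moves the top $\sigma$ of the mass to $s_f$. Hence
$$\inf_{\mathrm{TV}(\mu',\mu)\le\sigma}\mathbb E_{\mu'}V=\int_0^H(\mu(V>t)-\sigma)_+\,dt=\max_{\alpha\in[0,H]}\{\mathbb E_\mu[V\wedge\alpha]-\sigma\alpha\}.\tag{1}$$
A player is *neutral* if $\sigma_j=0$, *robust* if $0<\sigma_j<1$, and *myopic* if $\sigma_j=1$. A myopic player values only her immediate reward.

**Solution concepts.** The quantity $\mathrm{gap}_j(\pi,s)\ge0$ is the most that player $j$ can add to $V_{j,1}^\pi(s)$ by deviating, where not deviating is allowed.

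- For coarse correlated equilibrium (CCE), she may switch to an independent Markov policy.
- For correlated equilibrium (CE), she may apply a *modification* $f_{h,s}$ to her recommended action. The CE gap is at least the CCE gap.
- For Nash equilibrium (NE), $\pi$ must be a product policy, and the two gaps then coincide.

In episode $k$, a centralized learner receives an arbitrary initial state $s_1^k$ and executes a Markov policy $\pi^k$ in the nominal game. Player $j$'s regret is
$$\mathrm{Reg}_j=\mathbb E\sum_{k=1}^K\mathrm{gap}_j(\pi^k,s_1^k).$$
Zheng and Lin use the *signed* CCE regret, in which negative gains count. All our upper bounds apply to it, and we indicate when the lower bounds do.

## 4 Learning robust equilibria under regret budgets

### 4.1 The residual bonus

Fix budgets $R\in(0,K]^n$, and let $\gamma=R/K$ and $\gamma_{\min}=\min_j\gamma_j$. For a table $\Phi$ and $q\in\mathcal P(\mathcal A)$, put $\Sigma(q)=\mathbb E_q[\Phi\Phi^\top]$ and
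$$W(v,M)=\sum_lv_l^2\,(M^{-1})_{ll},\qquad B_\Phi(q)=W\big(\mathbb E_q\Phi,\ I+K\Sigma(q)\big).$$
Up to a factor $d$, $B_\Phi(q)$ is the squared coordinatewise bonus that remains after playing $q$ for $K$ rounds. It is convex in $q$, because
$$W(v,M)=\max_{X\in\mathbb R^{d\times d}}\Big\{2\sum_lv_lX_{ll}-\mathrm{tr}(X^\top MX)\Big\}.\tag{2}$$

For a product distribution $x=\otimes_jx_j$, define
$$\mathcal Q_\gamma(x)=\{q\in\mathcal P(\mathcal A):\ \mathrm{TV}(q,\ x_j\otimes q_{-j})\le\gamma_j\ \text{ for all }j\}.$$
Under such a $q$, player $j$ plays $x_j$ independently of the others, except with probability $\gamma_j$.

For Nash equilibria we need two more distributions. The first is the independent tremble
$$\zeta_{\mathbf a}=\bigotimes_j\Big[\big(1-\tfrac{\gamma_j}{2n}\big)\delta_{a_j}+\tfrac{\gamma_j}{2n}\mathrm{Unif}_j\Big].$$
The second is a fixed design $D_\Phi$ with $\Phi(\mathbf b)\Phi(\mathbf b)^\top\preceq d\,\Sigma(D_\Phi)$ for all $\mathbf b$ (Lemma C.2).

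**Definition 4.1 (Residual bonus).** With $x$ ranging over product distributions,
$$\omega_{\rm CE}^2=\omega_{\rm CCE}^2=\sup_{\Phi\in\mathcal F}\ \sup_{x}\ \min_{q\in\mathcal Q_\gamma(x)}B_\Phi(q),$$
$$\omega_{\rm NE}^2=\sup_{\Phi\in\mathcal F}\ \max_{\mathbf a}\ W\big(\Phi(\mathbf a),\ I+K\Sigma(\zeta_{\mathbf a})+K\gamma_{\min}\Sigma(D_\Phi)\big).$$

Neither quantity involves rewards or transitions.

### 4.2 Information-directed equilibrium least squares iteration

**Training process.** Fix an episode $k$ and a step $h$. Let $\Lambda=I+\sum_{\tau<k}\phi_h^\tau\phi_h^{\tau\top}$. Round its entries to the nearest multiples of $1/d$ to obtain $\tilde\Lambda$, so that $\frac12\Lambda\preceq\tilde\Lambda\preceq\frac32\Lambda$. Define
$$\psi=\sum_l\phi_l\|e_l\|_{\tilde\Lambda^{-1}},\qquad\chi=\|\phi\|^2_{\tilde\Lambda^{-1}},\qquad\hat\nu(V)=\Lambda^{-1}\sum_{\tau<k}\phi_h^\tau V(s^\tau_{h+1}).$$
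The weights and the bonus depend on the type of the player.

- Robust: $\hat w_{j,l}=\max_{\alpha\in\{0,1/K,\dots,H\}}\{\hat\nu_l(V_{j,h+1}\wedge\alpha)-\sigma_j\alpha\}$ and $\Gamma_{j,h}=\beta\psi$.
- Neutral: $\hat w_j=\hat\nu(V_{j,h+1})$ and $\Gamma_{j,h}=\beta\sqrt\chi$.
- Myopic: $\hat w_j=0$ and $\Gamma_{j,h}=0$.

**Algorithm 1 (DR-IDE-LSI).** In each episode $k$, set $V_{j,H+1}=0$. For $h=H,\dots,1$:

1. Round each $\hat w_j$ to multiples of $1/K$. Let $Q_{j,h}$ be $r_{j,h}+\phi^\top\hat w_j+\Gamma_{j,h}$, clipped to $[0,H-h+1]$.
2. At each state $s$, select $\hat\pi_h^k(s)$ in the stage game $(Q_{j,h}(s,\cdot))_j$, with fixed tie-breaking.
   - *CE and CCE.* Among the distributions $q$ under which no player $j$ gains more than $2H\gamma_j$ from a modification, minimize
   $$\Psi(q)=\frac{(\mathbb E_q\psi)^2}{2d+K\,\mathbb E_q\chi}.$$
   - *NE.* Take a Nash equilibrium of the game in which each $j$ is restricted to mixed actions $\pi_j\ge\gamma_j\mathrm{Unif}_j$. Here $\mathrm{Unif}_j$ sets the bit $z_j$, if there is one, to $1$.
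3. Set $V_{j,h}(s)=\mathbb E_{\hat\pi_h^k(s)}Q_{j,h}(s,\cdot)$.

Then execute $\hat\pi^k$. In the Nash version, with probability $\gamma_{\min}/2$, first pick $h$ uniformly and replace $\hat\pi_h^k(s)$ by the pure action $\arg\max_{\mathbf a}\chi(s,\mathbf a)$ at every $s$.

**About the selection rule.** The function $\Psi$ is an information ratio in the sense of Russo and Van Roy (2014). Minimizing it is a convex program of size polynomial in the stage game, and requires no knowledge of $\omega$. The Nash version uses the perturbed games of Selten (1975) and needs a Nash oracle. Rounding before selection, which handles the instability of equilibria, is due to Xie et al. (2020).

## 5 Theoretical results

The proofs are in Appendix A.

**Theorem 5.1 (Regret region).** Fix any $\mathcal F$, $\sigma\in[0,1]^n$, $K\ge1$ and $R\in(0,K]^n$. Fix one of the three solution concepts, and let $\omega$ be its residual bonus at $\gamma=R/K$. Put $\iota=\log(2ndHK)$ and
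$$N_j=\begin{cases}0&j\text{ myopic},\\ \sqrt K&j\text{ neutral},\\ \max\{\sqrt K,\ K\omega\}&j\text{ robust}.\end{cases}$$

(a) With $\beta=CH\sqrt{d(n+d)\iota}$, in every game of $\mathcal G(\mathcal F)$ and for every $j$, Algorithm 1 satisfies
$$\mathrm{Reg}_j\le3H^2R_j+CH^{5/2}d^{3/2}\sqrt{n+d}\;\iota\,N_j .$$

(b) Let $c_i=1/4$ for neutral $i$ and $c_i=\sigma_i(1-\sigma_i)/(128d)$ otherwise. Suppose that $R_i\le c_iN_i$ for some $i$. Then for every algorithm there are a three-state game in $\mathcal G(\mathcal F)$ and a player $j$ with
$$\mathrm{Reg}_j\ge\frac{R_j}{64n}\quad\text{(CE, CCE)},\qquad\mathrm{Reg}_j\ge\frac{R_j}{Cn(nA+d)}\quad\text{(NE)}.$$

Up to the displayed factors, the achievable region is therefore $\{R:R_j\ge N_j(R)\text{ for all }j\}$. The players are coupled because $\omega$ depends on every budget.

**Explicit exponents.** Call $\rho\in[0,1)^n$ *achievable* if, for every $\varepsilon>0$, one can guarantee $\mathrm{Reg}_j=O(K^{\rho_j+\varepsilon})$ for all $j$, uniformly over $\mathcal G(\mathcal F)$. Define the cost of moving from $\mathbf a$ to $\mathbf b$ by
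$$c_{\rm CE}=c_{\rm CCE}=\max_{j:a_j\ne b_j}(1-\rho_j),\qquad c_{\rm NE}=\min\Big\{\sum_{j:a_j\ne b_j}(1-\rho_j),\ \max_{j\in[n]}(1-\rho_j)\Big\},$$
with cost $0$ when $\mathbf a=\mathbf b$. Let $t(\rho)$ be the least $t\in[0,1)$ such that
$$e_l\in\mathrm{span}\{\Phi(\mathbf b):c(\mathbf a,\mathbf b)\le t\}\quad\text{whenever }\Phi\in\mathcal F\text{ and }\Phi_l(\mathbf a)>0 .$$
Set $t(\rho)=1$ if there is no such $t$.

**Corollary 5.2.** Let $\mathcal F$ be finite. Then $\rho$ is achievable if and only if $\rho_j\ge\frac12$ for every neutral $j$ and $\rho_j\ge\frac12(1+t(\rho))$ for every robust $j$. The same holds for signed CCE regret.

**Agreeing on the uncertainty level.** From the form of their upper bound, Zheng and Lin suggest that players learn best when their risk preferences agree. The next theorem shows that agreement can determine the exponent. Call a table *anchored* if $\Phi_l(\mathbf a)>0$ implies $\Phi(\mathbf b)=e_l$ for some $\mathbf b$.

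**Theorem 5.3 (Teams).** Fix $n\ge2$, $d\ge5$, $H\ge2$, action sets of size at least $4$, and $\sigma\in[0,1)^n$. Consider the games with anchored tables, no exits, and one common linear reward $r_{j,h}=\langle\phi,\eta_h\rangle$. As $K\to\infty$, the minimax value of $\max_j\mathrm{Reg}_j$ for CCE, signed or not, is
$$\tilde\Theta(\sqrt K)\ \text{ if }\sigma_1=\dots=\sigma_n,\qquad\tilde\Theta(K^{2/3})\ \text{ otherwise}.$$

The $\sqrt K$ upper bound also holds for a single agent. Robust games are thus strictly harder than robust MDPs with the same features, within the model of Zheng and Lin.

## 6 Examples

Let $d=2$, and take $n=m+1$ players with actions $\{0,1\}$. Let $\Phi(\mathbf b)=(1,0)$ if $b_1=\dots=b_m=1$, and $\Phi(\mathbf b)=(\frac12,\frac12)$ otherwise. For $m=1$, these are the features in Theorem 5.2 of Zheng and Lin.

**The cost of another player's robustness.** Let $m=1$, with player 1 neutral and player 2 robust. Then $t(\rho)=1-\rho_1$, and the region is
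$$\rho_1\ge\tfrac12,\qquad\rho_1+2\rho_2\ge2 .$$
If player 1 keeps her usual $\sqrt K$, player 2 pays $K^{3/4}$. For player 2 to reach $K^{2/3}$, player 1 must also pay $K^{2/3}$.

**Nash against correlated equilibria.** Let $m\ge2$, and let players $1,\dots,m$ be robust with a common exponent $\rho\ge\rho_n$. Player $n$ affects the dynamics only by exiting. Then $t_{\rm CE}=1-\rho$ and $t_{\rm NE}=\min\{m(1-\rho),1-\rho_n\}$. The best regrets of the robust players are as follows.

| Player $n$ | Her regret | CE and CCE | Nash |
|---|---|---|---|
| neutral | $K^{2/3}$ | $K^{2/3}$ | $K^{2/3}$ |
| neutral | $K^{1/2}$ | $K^{2/3}$ | $K^{3/4}$ |
| myopic | $O(1)$ | $K^{2/3}$ | $K^{(m+1)/(m+2)}$ |

A correlation device lets the robust players experiment together at times that player $n$ cannot predict. With product policies, they must either tremble independently or experiment in episodes in which player $n$ would rather exit.

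## 7 Conclusion

We characterized the individual regrets achievable in online $d$-rectangular robust Markov games without coverage. The polynomial factors in Theorem 5.1 are not optimized, and its lower bound weakens as $\sigma_i$ approaches $0$ or $1$. That lower bound is a worst case over rewards and uses the exit option, whereas Theorem 5.3 needs neither exits nor nonlinear rewards. The region for a fixed reward function remains open.

## A Proof of main theorems

The four technical lemmas stated here are proved in Appendix B.

### A.1 Proof of Theorem 5.1(a)

Write $\mathbb E_{\hat\pi^k}$ for the expectation along a nominal trajectory of $\hat\pi^k$ from $s_1^k$.

**Lemma A.1 (Optimism).** With probability at least $1-1/K$, for all $j$ and $k$,
$$\mathrm{gap}^{\rm CE}_j(\hat\pi^k,s_1^k)\le2H^2\gamma_j+2\sum_h\mathbb E_{\hat\pi^k}\Gamma_{j,h}.$$
For myopic players this holds surely.

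**Lemma A.2 (Selection).** Let $\chi^*(s)=\max_{\mathbf a}\chi(s,\mathbf a)$. At every state, the selected distribution $q$ satisfies
$$(\mathbb E_q\psi)^2\le\begin{cases}d\omega^2\,(2d+K\,\mathbb E_q\chi)&\text{(CE, CCE)},\\ d\omega^2\,(2d+2K\,\mathbb E_q\chi+K\gamma_{\min}\chi^*(s))&\text{(NE)}.\end{cases}$$

Fix $h$. Let $\bar\chi_k$ be the expectation of $\chi$ at the pair actually visited at step $h$ of episode $k$, given the past and $s_1^k$. Since $\tilde\Lambda^{-1}\preceq2\Lambda^{-1}$, Lemma C.1 gives
$$\mathbb E\sum_k\bar\chi_k\le4d\log(1+K).$$

In the correlated version, $\bar\chi_k=\mathbb E_{\hat\pi^k}\chi$. In the Nash version, $\bar\chi_k\ge\frac12\mathbb E_{\hat\pi^k}\chi+\frac{\gamma_{\min}}{2H}\mathbb E_{\hat\pi^k}\chi^*$. In both cases, Lemma A.2 and Jensen's inequality give
$$(\mathbb E_{\hat\pi^k}\psi)^2\le d\omega^2(2d+4HK\bar\chi_k),\qquad(\mathbb E_{\hat\pi^k}\sqrt\chi)^2\le2\bar\chi_k .$$
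By Cauchy–Schwarz,
$$\mathbb E\sum_k\mathbb E_{\hat\pi^k}\psi\le Cd\sqrt{H\iota}\,K\omega,\qquad\mathbb E\sum_k\mathbb E_{\hat\pi^k}\sqrt\chi\le C\sqrt{dK\iota}.$$

Insert these bounds into Lemma A.1 and sum over $h$. The altered episodes of the Nash version add at most $HK\gamma_{\min}\le HR_j$. The failure event adds at most $H$, and only for players with $N_j\ge1$. ∎

### A.2 Proof of Theorem 5.1(b)

Consider two games $\mathcal M^0,\mathcal M^1$ that have the same fixed initial state and differ only in their factors $\mu$. Let $\mathrm{kl}(\pi)$ be the KL divergence of the law of an episode of $\pi$ in $\mathcal M^0$ from its law in $\mathcal M^1$. Put
$$L(\pi)=\sum_j\frac{\mathrm{gap}_j^0(\pi)+\mathrm{gap}_j^1(\pi)}{\gamma_j}.$$

**Lemma A.3 (Testing).** Suppose that $L(\pi)\ge\lambda(1+K\,\mathrm{kl}(\pi))$ for every policy the learner may execute. Then every algorithm has $\mathrm{Reg}_j\ge\lambda R_j/(16n)$ for some $j$ in one of the two games.

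**The hard games.** The states are $s_1,s_g,s_f$. The initial state $s_1$ carries a table $\Phi$ and an exit set $J$. Let $z=\prod_{j\in J}z_j$. The factors at step 1 are $\theta_l\delta_{s_g}+(1-\theta_l)\delta_{s_f}$, and all later factors are $\delta_{s_f}$. At $s_g$, player $i$ receives $1$ and the others receive $0$.

Write $\sigma=\sigma_i$. By (1), this is a one-shot game with payoff $r_j$ for $j\ne i$, and
$$r_i+z\sum_l\Phi_l(\mathbf b)(\theta_l-\sigma)_+$$
for player $i$. We use the bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$.

**Step 1: the case $R_i\le(1-\sigma)\sqrt K/4$.** Take any $\Phi$, $J=\{i\}$, $r_i=(1-z)(1-\sigma)/2$, and $r_j=0$ for $j\ne i$. Let $\varepsilon=(1-\sigma)/(4\sqrt K)$. Set every $\theta_l$ to $\frac{1+\sigma}2-\varepsilon$ in $\mathcal M^0$ and to $\frac{1+\sigma}2+\varepsilon$ in $\mathcal M^1$.

The two gaps of player $i$ add up to $\varepsilon\ge\gamma_i$, and $\mathrm{kl}\le2/K$. Lemma A.3 applies with $\lambda=1/3$.

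**Step 2: setup for the remaining case.** Now $i$ is robust and $N_i=K\omega$. With $\kappa=\sigma(1-\sigma)/4\le1/16$, we have
$$\kappa/\sqrt K\le\gamma_i\le\kappa\omega/(32d).\tag{3}$$
For a vector $u$ with $\|u\|_2\le2$, to be chosen, put
$$y(\mathbf b)=\langle\Phi(\mathbf b),u\rangle,\qquad g(\mathbf b)=\langle\Phi(\mathbf b),u_+\rangle\in[0,2].$$
Let $\theta=\sigma\mathbf 1$ in $\mathcal M^0$ and $\theta=\sigma\mathbf 1+\kappa u$ in $\mathcal M^1$. Player $i$'s payoff is then $r_i$ in $\mathcal M^0$ and $r_i+\kappa zg$ in $\mathcal M^1$. The probability $p'=\sigma+\kappa y$ satisfies $p'(1-p')\ge\kappa$, so
$$\mathrm{kl}(\pi)\le\mathbb E_\pi[zy^2].\tag{4}$$

**Step 3: CCE and CE.** The next lemma produces rewards under which information can be gained only by spending budget or by raising the amount $g$ that player $i$ has at stake.

**Lemma A.4 (Dual certificate).** Let $\omega_0^2=\min_{\mathcal Q_\gamma(x)}B_\Phi$, and suppose that $\omega_0\ge2d/\sqrt K$. There are a vector $u$ with $\|u\|_2\le2$ and functions $U_j:\mathcal A\to[0,1]$ such that, for all $\mathbf b$,
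$$\frac{4d}{\omega_0}\,g(\mathbf b)+\sum_j\frac{G_j(\mathbf b)}{\gamma_j}\ \ge\ \frac{1+Ky(\mathbf b)^2}2,\tag{5}$$
where $G_j(\mathbf b)=\mathbb E_{a\sim x_j}U_j(a,\mathbf b_{-j})-U_j(\mathbf b)$.

Choose $\Phi$ and $x$ with $\omega_0\ge\omega/2$. By (3), the lemma applies and $\kappa/\gamma_i\ge4d/\omega_0$. Take $J=\{i\}$ and
$$r_j=U_j\quad(j\ne i),\qquad r_i=\tfrac14(1+U_i-\kappa g)-\tfrac\kappa2zg .$$
These rewards lie in $[0,1]$. A player $j\ne i$ gains $\mathbb E_\pi G_j$ by switching to $x_j$.

Let $g'(\mathbf b)=\mathbb E_{a\sim x_i}g(a,\mathbf b_{-i})$. If player $i$ switches to $x_i$, with bit $0$ in $\mathcal M^0$ and bit $1$ in $\mathcal M^1$, her two gains are
$$\mathbb E_\pi\big[\tfrac14G_i+\tfrac\kappa4(g-g')+\tfrac\kappa2zg\big],\qquad\mathbb E_\pi\big[\tfrac14G_i+\tfrac\kappa4(g-g')+\tfrac\kappa2(g'-zg)\big].$$
Their sum is $\frac12\mathbb E_\pi[G_i+\kappa g]$. By (4) and (5),
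$$2L(\pi)\ge\mathbb E_\pi\Big[\frac\kappa{\gamma_i}g+\sum_j\frac{G_j}{\gamma_j}\Big]\ge\frac{1+K\,\mathrm{kl}(\pi)}2 .$$
Lemma A.3 applies with $\lambda=1/4$ to the CCE gaps, and hence to the CE gaps.

*Signed regret.* If $x=\delta_{\mathbf a}$, then $G_j\le\mathbb 1\{b_j\ne a_j\}$. So (5) remains true with $U_j=\mathbb 1\{b_j=a_j\}$. The terms involving $g$ vary by at most $3\kappa/2<1/4$, so every player then has a dominant action in each game. The best signed gain is therefore never negative, and the bound holds for signed regret. The same is true in Step 1.

**Step 4: NE.** Choose $\Phi,\mathbf a,l$ with $\Phi_l(\mathbf a)^2(M^{-1})_{ll}\ge\omega^2/(4d)$, where $M$ is the matrix in Definition 4.1. Let $u=M^{-1}e_l/\sqrt{(M^{-1})_{ll}}$, and let $o$ be a player with $\gamma_o=\gamma_{\min}$. From $u^\top Mu=1$ and (3),
$$g\le1,\qquad K\,\mathbb E_{\zeta_{\mathbf a}}y^2\le1,\qquad K\gamma_o\max_{\mathbf b}y(\mathbf b)^2\le d,\qquad\kappa g(\mathbf a)\ge16\gamma_i .$$
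Put $Z(\mathbf b)=\gamma_o(8-Ky(\mathbf b)^2)/(128d)\in[-\frac1{128},\frac1{16}]$. Take $J=\{i,o\}$ and
$$r_j=\tfrac14+\tfrac14\mathbb 1\{b_j=a_j\}+\mathbb 1\{j=o\}\,z_oZ-\mathbb 1\{j=i\}\tfrac\kappa2zg .$$

Let $\pi$ be a product policy, so that the gain from any modification is at most the Nash gap. We first show that
$$L(\pi)\ge\frac1{128(nA+d)}.\tag{6}$$

Let $p_j=\pi(b_j\ne a_j)$. Replacing $b_j$ by $a_j$ gains player $j$ at least $p_j/8$. So (6) holds if some $p_j>\gamma_j/(2nA)$.

Otherwise, the law of $\mathbf b$ is pointwise at most $(1-\frac1{2n})^{-n}\zeta_{\mathbf a}\le2\zeta_{\mathbf a}$. Hence $K\mathbb E_\pi y^2\le2$. Also $\pi(\mathbf b=\mathbf a)\ge1/2$. Let player $i$ keep $b_i$ and set her bit to $0$ in $\mathcal M^0$ and to $1$ in $\mathcal M^1$. There are three cases.

- If $o=i$, her two gains add up to at least $\frac\kappa2\mathbb E_\pi g-\mathbb E_\pi|Z|\ge4\gamma_i-\gamma_i$.
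- If $o\ne i$ and $\pi(z_o=0)<3/8$, they add up to $\frac\kappa2\mathbb E_\pi[z_og]\ge\kappa g(\mathbf a)/16\ge\gamma_i$.
- If $o\ne i$ and $\pi(z_o=0)\ge3/8$, player $o$ gains $\mathbb E_\pi[(1-z_o)Z]\ge\gamma_o/(128d)$ by setting her bit to $1$.

This proves (6).

Next, by setting her bit to $0$ in $\mathcal M^0$, player $o$ gains at least
$$-\mathbb E_\pi[z_oZ]\ge\frac{\gamma_o\,(K\mathbb E_\pi[z_oy^2]-8)}{128d}.$$
With (4) and (6), this gives
$$1+K\,\mathrm{kl}(\pi)\le9+128d\,L(\pi)\le1280(nA+d)\,L(\pi).$$
Lemma A.3 completes the proof. ∎

### A.3 Proof of Corollary 5.2

Let $\gamma_j=K^{\rho_j-1}$ and $t=t(\rho)$. We show that $\omega^2=\Theta(K^{t-1})$, with constants depending on $\mathcal F$.

In the Nash case, $\zeta_{\mathbf a}(\mathbf b)=\Theta(\prod_{j:a_j\ne b_j}\gamma_j)$. So, up to constant factors in the semidefinite order, the matrix in Definition 4.1 equals
$$I+\sum_{\mathbf b}K^{1-c_{\rm NE}(\mathbf a,\mathbf b)}\Phi(\mathbf b)\Phi(\mathbf b)^\top.\tag{7}$$

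*Lower bound on $\omega$.* There are $\Phi,\mathbf a,l$ with $\Phi_l(\mathbf a)>0$ and $e_l\notin\mathrm{span}\{\Phi(\mathbf b):c(\mathbf a,\mathbf b)<t\}$. Take $u$ orthogonal to this span with $u_l=1$.

Every $q\in\mathcal Q_\gamma(\delta_{\mathbf a})$ satisfies $q(b_j\ne a_j)\le\gamma_j$. Hence $q(\mathbf b)\le K^{-c_{\rm CE}(\mathbf a,\mathbf b)}$, and $q(\mathbf a)\ge1/2$ for large $K$. For each concept, the relevant matrix $M$ therefore has $u^\top Mu=O(K^{1-t})$. The bound follows from $(M^{-1})_{ll}\ge1/(u^\top Mu)$.

*Upper bound on $\omega$.* If $t=1$, use $\omega\le1$. Otherwise, whenever $\Phi_l(\mathbf a)>0$,
$$e_le_l^\top\preceq O(1)\sum_{\mathbf b:\,c(\mathbf a,\mathbf b)\le t}\Phi(\mathbf b)\Phi(\mathbf b)^\top.\tag{8}$$
Together with (7), this settles the Nash case.

For CE, fix $x$. Draw a joint action from $x$ and an independent uniform $\xi\in[0,1]$. Let every player with $\gamma_j\ge\xi$ redraw her action uniformly. The resulting law $q$ lies in $\mathcal Q_\gamma(x)$, because player $j$'s original action is independent of the others' final actions.

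For $\mathbf a\ne\mathbf b$, let $\gamma^*=K^{-c_{\rm CE}(\mathbf a,\mathbf b)}$ and $p=\prod_{j:\gamma_j<\gamma^*}x_j(a_j)$. Given $\xi\le\gamma^*$, the outcomes $\mathbf a$ and $\mathbf b$ are equally likely, each with probability at least $p/|\mathcal A|$. Given $\xi>\gamma^*$, the outcome $\mathbf a$ has probability at most $p$. Hence
$$q(\mathbf a)\le q(\mathbf b)+p\le2|\mathcal A|\,q(\mathbf b)/\gamma^*.$$

For each $l$ with $\mathbb E_q\Phi_l>0$, let $\mathbf a$ be the likeliest action with $\Phi_l(\mathbf a)>0$. Then $\mathbb E_q\Phi_l\le|\mathcal A|q(\mathbf a)$, and (8) gives $K\Sigma(q)\succeq\Omega(K^{1-t})\,q(\mathbf a)\,e_le_l^\top$. Thus $B_\Phi(q)=O(K^{t-1})$.

*Conclusion.* Sufficiency follows from Theorem 5.1(a). The function $t(\cdot)$ is continuous, being either identically $1$ or built from the costs by finitely many maxima and minima. So a condition that fails at $\rho$ also fails at $\rho+\varepsilon\mathbf 1$ for some $\varepsilon>0$. Theorem 5.1(b), applied there, shows that $\rho$ is not achievable. The lower bound on $\omega$ used a pure $x$, so it covers signed regret. ∎

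### A.4 Proof of Theorem 5.3

**Equal levels.** If the common level is $0$, apply Theorem 5.1(a) with $R_j=\sqrt K$.

Otherwise, all players have the same $Q_{j,h}$, by backward induction. It is a clipped linear function of $\phi$, so it is maximized at an action with feature $e_l$ for some $l$. That action is an exact equilibrium of the stage game and has $\psi^2=\chi$, so $\Psi\le1/K$. Lemma A.2 therefore holds with $1/K$ in place of $d\omega^2$. Section A.1 with $R_j=\sqrt K$ then gives regret $\tilde O(\sqrt K)$.

For the lower bound, use Step 1 of Section A.2 with rewards shared by all players. Give staying the feature $e_1$, and replace exiting by an action with feature $e_2$ and factor $\delta_{s_f}$.

**Unequal levels, upper bound.** Let every $\gamma_j$ equal $\gamma=K^{-1/3}$. Given $x$, put $v=\mathbb E_x\Phi$. Let $q$ follow $x$ with probability $1-\gamma/2$. Otherwise, let it draw $l\sim v$ and play an action with feature $e_l$.

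Then $\mathrm{TV}(q,x)\le\gamma/2$, so $q\in\mathcal Q_\gamma(x)$. Also $\mathbb E_q\Phi=v$ and $\Sigma(q)\succeq\frac\gamma2\mathrm{diag}(v)$. Hence $\omega^2\le2/(\gamma K)$, and Theorem 5.1(a) gives regret $\tilde O(K^{2/3})$.

**Unequal levels, lower bound.** Relabel the players so that $\Delta=\sigma_2-\sigma_1>0$. Let $\varepsilon=K^{-1/3}$, with $K$ so large that $\varepsilon\le\min\{\Delta,1-\sigma_2\}/4$. At the initial state, player 1 chooses a row and player 2 a column of the anchored table
$$\begin{pmatrix}\frac12(e_3+e_4)&e_5&e_1&e_1\\ e_2&e_2&e_3&e_4\end{pmatrix}.$$
Further actions are duplicates, and the other players have no effect.

At step 2 there are states $s_+$ and $s_-$, with constant features $e_1$ and $e_2$ and rewards $1$ and $\frac12$. The game then moves to $s_f$. The factors at step 1 are
$$\mu_1=\delta_{s_+},\qquad\mu_2=\delta_{s_f},\qquad\mu_l=\theta_l\delta_{s_-}+(1-\theta_l)\delta_{s_f}\quad(l=3,4,5).$$
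Let $(\theta_3,\theta_4,\theta_5)$ be $(\sigma_2,\sigma_2,\sigma_2)$ in $\mathcal M^0$ and $(\sigma_2+\varepsilon,\sigma_2-\varepsilon,\sigma_2)$ in $\mathcal M^1$. With $\bar\eta=1-\sigma_2+\Delta/4$, the common reward vector at step 1 is
$$\big(0,\ \bar\eta+\tfrac\Delta4,\ \bar\eta,\ \bar\eta,\ \bar\eta+\tfrac\varepsilon8\big)\in[0,1]^5 .$$

By (1), after subtracting the constants $(\bar\eta+\frac\Delta2,\bar\eta)$, the robust payoffs of players 1 and 2 are as follows.

| | $e_1$ | $e_2$ | $e_3$ | $e_4$ | $e_5$ |
|---|---|---|---|---|---|
| $\mathcal M^0$ | $(\frac\Delta4,-\frac\Delta4)$ | $(-\frac\Delta4,\frac\Delta4)$ | $(0,0)$ | $(0,0)$ | $(\frac\varepsilon8,\frac\varepsilon8)$ |
| $\mathcal M^1$ | $(\frac\Delta4,-\frac\Delta4)$ | $(-\frac\Delta4,\frac\Delta4)$ | $(\frac\varepsilon2,\frac\varepsilon2)$ | $(-\frac\varepsilon2,0)$ | $(\frac\varepsilon8,\frac\varepsilon8)$ |

Let $p$ be the probability of the bottom row. We use three facts.

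- The top row is dominant for player 1 in both games, with margin at least $\Delta/8$.
- Column 2 is dominant for player 2 in $\mathcal M^0$, and column 1 is dominant in $\mathcal M^1$. Her two gaps add up to at least $(1-p)\varepsilon/8$.
- Every cell of the top row has the same transition law in both games. Hence $\mathrm{kl}\le4p\varepsilon^2/(\sigma_2(1-\sigma_2))$.

With every $\gamma_j=\varepsilon$, we obtain
$$L\ge\tfrac\Delta8\,pK^{1/3}+\tfrac18(1-p),\qquad K\,\mathrm{kl}=O(pK^{1/3}).$$
Lemma A.3 applies with a $\lambda>0$ that depends only on $\sigma$, and gives regret $\Omega(K^{2/3})$. Since dominant actions exist, the bound also holds for signed regret. ∎

## B Proof of technical lemmas

### B.1 Proof of Lemma A.1

This is the optimism argument of Jin et al. (2020), in the robust form used by Liu and Xu (2024) and by Zheng and Lin (2025).

The function $V_{j,h+1}$ vanishes at $s_f$. It is determined by the rounded weights and the rounded matrix at step $h+1$. The weights are bounded by $KH$ and the matrix entries by $K$. So all regression targets lie in a fixed set of at most $\exp(Cd(n+d)\iota)$ functions.

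For such a target $V$, let $\nu_l(V)=\mathbb E_{\mu_{h,l}}V$. Then
$$\hat\nu(V)-\nu(V)=\Lambda^{-1}\Big(\sum_{\tau<k}\phi_h^\tau\varepsilon_\tau-\nu(V)\Big),$$
where the $\varepsilon_\tau$ are martingale differences bounded by $H$. Apply Lemma C.1 and a union bound, and use $\|\nu(V)\|_2\le H\sqrt d$. With probability at least $1-1/K$, for all targets and all $h,k$,
$$\|\hat\nu(V)-\nu(V)\|_\Lambda\le\beta_0=CH\sqrt{d(n+d)\iota}.$$

The error in coordinate $l$ is then at most $\beta_0\|e_l\|_{\Lambda^{-1}}$, and the error in direction $\phi$ is at most $\beta_0\|\phi\|_{\Lambda^{-1}}$. The grid for $\alpha$ and the rounding add at most $2\|\phi\|_1/K\le2\sqrt d\,\|\phi\|_{\Lambda^{-1}}$, since $\Lambda\preceq KI$. Note also that $\sqrt\chi\le\psi$. For $\beta\ge2(\beta_0+2\sqrt d)$, identity (1) gives
$$\mathbb T_{j,h}V_{j,h+1}\le Q_{j,h}\le\mathbb T_{j,h}V_{j,h+1}+2\Gamma_{j,h}.\tag{9}$$
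For a myopic player, (9) holds surely.

In both versions of the algorithm, a modification gains player $j$ at most $2H\gamma_j$ in each stage game. The operator $\mathbb T_{j,h}$ is monotone and satisfies $\mathbb T_{j,h}(V+c)\le\mathbb T_{j,h}V+c$ for $c\ge0$. By backward induction, her value under any modification is at most $V_{j,1}+2H^2\gamma_j$. The same induction gives $V_{j,h}\ge V_{j,h}^{\hat\pi^k}$.

If $V\ge V'\ge0$ both vanish at $s_f$, the integral in (1) shows that $\mathbb T_{j,h}V-\mathbb T_{j,h}V'$ is at most the nominal expectation of $V-V'$. Unrolling (9) therefore gives
$$V_{j,1}(s_1^k)-V^{\hat\pi^k}_{j,1}(s_1^k)\le2\sum_h\mathbb E_{\hat\pi^k}\Gamma_{j,h}.\qquad∎$$

### B.2 Proof of Lemma A.2

The claim is trivial at $s_f$. Let $M=I+S$ with $S\succeq0$. By Cauchy–Schwarz, $e_le_l^\top\preceq(M^{-1})_{ll}M$. Since $\mathrm{tr}\,\tilde\Lambda^{-1}\le2d$, every vector $v$ satisfies
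$$\Big(\sum_lv_l\|e_l\|_{\tilde\Lambda^{-1}}\Big)^2\le d\sum_lv_l^2(\tilde\Lambda^{-1})_{ll}\le d\,W(v,M)\big(2d+\mathrm{tr}(\tilde\Lambda^{-1}S)\big).\tag{10}$$

**Exits do not increase $\omega_{\rm CE}$.** Extend $B$ and $\mathcal Q_\gamma$ to actions that include the bits, with features $\phi(s,\cdot)$. Let $x'$ be a product distribution on these actions. For $j\in J_s$, let $p_j=x_j'(z_j=1)$, and let $x_j$ be the law of $b_j$ given $z_j=1$ (arbitrary if $p_j=0$). For the other players, let $x_j=x_j'$.

Take $q\in\mathcal Q_\gamma(x)$ with $B_{\Phi_s}(q)\le\omega^2$, and draw $\mathbf b\sim q$. Independently for each $j\in J_s$, output $(b_j,1)$ with probability $p_j$, and otherwise output a fresh draw from $x_j'(\cdot\mid z_j=0)$. Call the resulting law $q'$.

This operation maps $x_j\otimes q_{-j}$ to $x_j'\otimes q_{-j}'$, so $q'\in\mathcal Q_\gamma(x')$. It multiplies both feature moments by $p=\prod_{j\in J_s}p_j$. Since $W(pv,I+pS)\le p\,W(v,I+S)$, we get $B(q')\le\omega^2$.

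**CE and CCE.** We adapt the minimax argument of Hart and Schmeidler (1989). The set $\mathcal C=\{q:B(q)\le\omega^2\}$ is nonempty, compact and convex. By (10), $\Psi\le d\omega^2$ on $\mathcal C$. So it suffices to show that $\mathcal C$ contains a feasible point of the selection problem.

By Lemma C.3, it is enough to consider each distribution over pairs $(j,f)$ of a player and a modification, and to find $q\in\mathcal C$ for which the average of $\mathrm{gain}_{j,f}(q)-2H\gamma_j$ is nonpositive.

Conditionally on $j$, the random modification is a Markov chain on her actions. Let $x_j$ be a stationary law of this chain, chosen arbitrarily if $j$ has probability zero. Take $q\in\mathcal C\cap\mathcal Q_\gamma(x)$. As a function of the joint action, player $j$'s average gain lies in $[-H,H]$. By stationarity, it has mean zero under $x_j\otimes q_{-j}$. Its mean under $q$ is therefore at most $2H\gamma_j$, as required.

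**NE.** Define $\zeta_{\mathbf a}$ on actions with bits by the same formula. If $\phi(s,\mathbf a)\ne0$, then all bits equal $1$, and (10) gives
$$\psi(s,\mathbf a)^2\le d\omega^2\big(2d+K\,\mathbb E_{\zeta_{\mathbf a}}\chi+K\gamma_{\min}\chi^*(s)\big).$$
If $\phi(s,\mathbf a)=0$, this is trivial. The selected $q$ is a product with $q_j\ge\gamma_j\mathrm{Unif}_j$, so
$$\sum_{\mathbf a}q(\mathbf a)\,\zeta_{\mathbf a}\le\big(1+\tfrac1{2n}\big)^nq\le2q .$$
Average over $\mathbf a\sim q$ and apply Jensen's inequality. ∎

### B.3 Proof of Lemma A.3

Let $\tau$ be the first $k$ with $\sum_{k'\le k}\mathrm{kl}(\pi^{k'})>1/2$, or $K$ if there is none. The sequence $(\pi^1,\dots,\pi^\tau)$ is determined by the learner's randomness and the episodes strictly before $\tau$. By the chain rule, its laws $\mathbb P^0,\mathbb P^1$ in the two games have KL divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

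For $m\in\{0,1\}$, let $Y^m=\sum_{k\le\tau}\sum_j\mathrm{gap}_j^m(\pi^k)/\gamma_j$. The hypothesis gives $Y^0+Y^1\ge\lambda K/2$ on every path. Hence
$$\mathbb P^0(Y^0\ge\lambda K/4)+\mathbb P^1(Y^1\ge\lambda K/4)\ge1/2 .$$
Since gaps are nonnegative,
$$K\sum_{m,j}\frac{\mathrm{Reg}_j^m}{R_j}\ge\mathbb E^0Y^0+\mathbb E^1Y^1\ge\frac{\lambda K}8 .$$
One of the $2n$ ratios is at least $\lambda/(16n)$. ∎

### B.4 Proof of Lemma A.4

Let $X$ range over $d\times d$ matrices with $\|X\|_F\le1/\omega_0$. Let $U=(U_j)_j$ range over nonnegative functions with $\sum_j\max U_j\le1$. Define
$$F(q;X,U)=\mathbb E_q\Big[\frac2{\omega_0}\sum_l\Phi_lX_{ll}-\|X\|_F^2-K\|X^\top\Phi\|_2^2+\sum_j\frac{G_j}{\gamma_j}\Big].$$
This function is linear in $q$ and concave in $(X,U)$. Apply (2) with $v=\mathbb E_q\Phi/\omega_0$. The maximizer $M^{-1}\mathrm{diag}(v)$ lies in the allowed ball, so
$$\max_{X,U}F(q;X,U)=\frac{B_\Phi(q)}{\omega_0^2}+\max_j\frac{\mathrm{TV}(q,x_j\otimes q_{-j})}{\gamma_j}.$$
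The first term is at least $1$ on $\mathcal Q_\gamma(x)$, and the second exceeds $1$ elsewhere. By Lemma C.3, a single pair $(X,U)$ satisfies $F(q;X,U)\ge1$ for all $q$.

**The size of $X$.** Let $q^\circ$ attain $\omega_0^2$, and put $a^2=\mathrm{tr}(X^\top(I+K\Sigma(q^\circ))X)$. By Cauchy–Schwarz, $\sum_l\mathbb E_{q^\circ}[\Phi_l]X_{ll}\le\omega_0a$. Also $\sum_j\mathbb E_{q^\circ}G_j/\gamma_j\le1$, because $q^\circ\in\mathcal Q_\gamma(x)$. Hence $1\le2a-a^2+1$, and so $\|X\|_F\le a\le2$.

**Reduction to one vector.** We use the sign argument of Bang (1951). Let $v_l$ be the nonzero rows of $X$, normalized to unit length. Choose signs $\epsilon_l$ that maximize the norm of $\xi=\frac1d\sum_l\epsilon_lv_l$. Flipping one sign cannot increase this norm, which gives $\epsilon_l\langle\xi,v_l\rangle\ge1/d$.

Put $u=X\xi$. Since $\|\xi\|_2\le1$,
$$\|u\|_2\le2,\qquad|u_l|\ge|X_{ll}|/d,\qquad y^2\le\|X^\top\Phi\|_2^2 .$$
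Moreover, $\sum_l\Phi_l|u_l|=2g-y$. The inequality $F(\delta_{\mathbf b};X,U)\ge1$ therefore implies, at every $\mathbf b$,
$$\frac{2d}{\omega_0}(2g-y)+\sum_j\frac{G_j}{\gamma_j}\ge1+Ky^2 .$$
Finally, $\frac{2d}{\omega_0}|y|\le\sqrt K|y|\le\frac12(1+Ky^2)$, and (5) follows. ∎

## C Auxiliary results

**Lemma C.1** (Abbasi-Yadkori, Pál and Szepesvári 2011, Theorem 1 and Lemma 11). Let $\phi_k\in\mathbb R^d$ be predictable with $\|\phi_k\|_2\le1$. Let $\varepsilon_k$ be martingale differences with $|\varepsilon_k|\le H$, and let $\Lambda_k=I+\sum_{\tau<k}\phi_\tau\phi_\tau^\top$. With probability at least $1-\delta$, for all $k\le K$,
$$\Big\|\sum_{\tau<k}\phi_\tau\varepsilon_\tau\Big\|^2_{\Lambda_k^{-1}}\le H^2\big(d\log K+2\log(1/\delta)\big).$$
Moreover, $\sum_{k\le K}\|\phi_k\|^2_{\Lambda_k^{-1}}\le2d\log(1+K)$ surely.

**Lemma C.2** (Kiefer and Wolfowitz 1960). Every nonempty finite set of vectors in $\mathbb R^d$ carries a distribution $D$ such that $vv^\top\preceq d\,\mathbb E_{v'\sim D}[v'v'^\top]$ for every $v$ in the set.

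**Lemma C.3** (Sion 1958). Let $F(q,p)$ be continuous on a product of nonempty compact convex sets, convex in $q$ and concave in $p$. Then $\min_q\max_pF=\max_p\min_qF$.
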